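# ATTAINABLE EFFICIENCY GAINS FROM ANCILLARY RESPONSES UNDER A CONDITIONAL INDEPENDENCE GRAPH

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a multivariate linear regression with normal errors, ancillary responses reduce the asymptotic variance of the estimated coefficients of the dynamic responses, and static responses do not. Suppose that the responses come in groups, any one of which may be the dynamic group, and that a graph records which groups are static for one another. We ask which efficiency gains the groups can have under a single error covariance matrix. For a bipartite graph and groups of any sizes, the attainable gains form an explicit polyhedral cone. For every other graph, the attainable set is not convex. A gluing theorem extends the exact answer to all parity graphs. Attainability can be decided in polynomial time for bipartite graphs, but is strongly NP-hard for parity graphs with unrestricted group sizes. For single responses on an arbitrary connected graph, we give an inner and an outer cone, which are sharp for small and for large gains, respectively. We also show that the best constant bounding the gain of a single response by the total gain of its neighbors is a Lovász number.

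*Key words and phrases:* Canonical correlation, Horn's problem, parity graph, response variable selection, variance inflation factor.

## 1. Introduction

We work with the regression model

$$Y=\alpha+\beta X+\varepsilon,\qquad \varepsilon\sim N_r(0,\Sigma),\tag{1.1}$$

in which $\varepsilon$ is independent of $X$, and both $\Sigma$ and $\Sigma_X=\operatorname{var}(X)$ are positive definite. Write $\Omega=\Sigma^{-1}$. Khare and Su (2024) call a response *dynamic* if its row of $\beta$ is nonzero. If $\mathcal D$ is the set of dynamic responses, another response $j$ is *static* when $\Omega_{\mathcal D j}=0$, and *ancillary* otherwise. By their Propositions 1 and 2, adjusting for the ancillary responses lowers the asymptotic variance of the estimator of $\beta_{\mathcal D}$ from

$$V_2=\Sigma_X^{-1}\otimes\Sigma_{\mathcal{DD}}\qquad\text{to}\qquad V_1=\Sigma_X^{-1}\otimes(\Omega_{\mathcal{DD}})^{-1}.\tag{1.2}$$

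**Motivation.** A panel of responses is often used in many experiments. One treatment acts on one pathway and a second treatment on another, while the error covariance stays the same. Each group of responses then has its own gain (1.2), which it receives when it is the dynamic group. These gains constrain one another, and the constraints depend on which groups are static for each other.

For example, take three responses, two of which have variance ratio $V_2/V_1=4$. The ratio of the third can be any number from 1 to 9. If the first two are static for each other, it must equal 7. This leads to our question. *Given which groups are static for one another, which gains can occur together?* The same question arises when designing simulations. Khare and Su generate $\Sigma$ with a prescribed canonical correlation for one dynamic set. To do so for several sets at once, one has to know which prescriptions are consistent.

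**Connections with existing literature.** For one response, the variance ratio is the variance inflation factor $\Sigma_{jj}\Omega_{jj}$. Fox and Monette (1992) extend it to groups, and Carter (2026) discusses it as a parameter of a Gaussian graphical model. The closest result is that of Fiedler (1964). He shows that, when $\Omega$ is unrestricted, the nonnegative numbers $(\Sigma_{jj}\Omega_{jj})^{1/2}-1$ are constrained only by the condition that none exceeds the sum of the others. Fiedler (1962) treats M-matrices, and Fiedler and Pták (1997) consider diagonal blocks. Eisert et al. (2008) obtain the same polygon condition for pure Gaussian quantum states. We know of no earlier characterization under prescribed zeros of $\Omega$, which is the constraint that static responses impose.

Several of our tools are borrowed. The possible eigenvalues of a sum of symmetric matrices were determined by Klyachko (1998) and Knutson and Tao (1999). The cone in our Definition 3 is familiar in representation theory: for bipartite graphs it is the moment cone of a quiver (Baldoni, Vergne and Walter (2019)), and for cycles it is a Newell–Littlewood cone (Gao et al. (2021)). Our variational argument follows Kempf and Ness (1979), in the triangular form used by Franks (2018) and Bürgisser et al. (2018). Paradan (2020) relates another nonlinear eigenvalue problem to a linear cone, and our treatment of unrestricted $\Omega$ is in that spirit. We use that case only as an ingredient. The contribution of this article is to determine the effect of the zeros.

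**Outline of the paper.** Section 2 defines the gains and the cone. Section 3.1 introduces the objective functions behind our constructions. Sections 3.2 and 3.3 solve the problem for bipartite and parity graphs, and Section 3.4 treats its complexity. For the remaining graphs we do not obtain an exact description, but Section 3.5 gives sharp bounds for single responses. Section 4 contains examples. All proofs are in the Supplementary Material at the end.

## 2. Gains of Response Groups

Partition the responses into $K\ge2$ groups of sizes $r_1,\dots,r_K$, and write $M_{ij}$ for the corresponding blocks of a matrix $M$. Let $\lambda(M)$ list the eigenvalues of $M$ in decreasing order, and let $\|M\|$ be its spectral norm. A *spectrum* is a decreasing vector of nonnegative numbers. We identify spectra that differ by trailing zeros. For a spectrum or a list of spectra, $|\cdot|$ denotes the sum of all entries.

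**Definition 1.** The *gain* of group $i$ is the spectrum $g_i=\lambda(\Sigma_{ii}\Omega_{ii}-I)$, and its *total gain* is $|g_i|$. The *gain profile* is $g=(g_1,\dots,g_K)$.

If group $i$ is the dynamic set, the eigenvalues of $V_2V_1^{-1}$ are the numbers $1+g_{ik}$. Equivalently, $g_{ik}=\rho_{ik}^2/(1-\rho_{ik}^2)$, where the $\rho_{ik}$ are the canonical correlations between the errors of group $i$ and all other errors.

**Definition 2.** Let $G$ be a graph on $\{1,\dots,K\}$. A symmetric matrix $M$ *follows* $G$ if $M_{ij}=0$ for all distinct nonadjacent $i$ and $j$. The *attainable set* $\mathcal F(G)$ consists of the gain profiles of all positive-definite $\Omega$ that follow $G$.

Thus nonadjacent groups are static for each other, while adjacent groups may be ancillary. Let $\mathcal W(G)$ be the space of symmetric matrices that follow $G$ and have zero diagonal blocks.

**Proposition 1.** *The set $\mathcal F(G)$ consists of the profiles*

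$$g_i=\lambda\big(\{W(I-W)^{-1}\}_{ii}\big),\qquad W\in\mathcal W(G),\quad W\prec I.$$

*Whether $g\in\mathcal F(G)$ does not depend on the group sizes, provided that each $r_i$ is at least the number of positive entries of $g_i$.*

A natural guess is that each edge contributes equally to the gains at its two ends, and that the contributions add. The next definition expresses this for groups.

**Definition 3.** A profile $g$ belongs to the *edge cone* $\mathcal C(G)$ if there are positive-semidefinite $r_i\times r_i$ matrices $Q_{ij}$, one for each ordered pair of adjacent vertices, such that

$$\lambda(Q_{ij})=\lambda(Q_{ji}),\qquad g_i=\lambda\Big(\sum_{j\sim i}Q_{ij}\Big).\tag{2.1}$$

**Proposition 2.** *The set $\mathcal C(G)$ consists of the profiles $g_i=\lambda\{(W^2)_{ii}\}$ with $W\in\mathcal W(G)$. It is a convex polyhedral cone, and membership in it is a linear feasibility problem of size polynomial in $r$.*

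Propositions 1 and 2 show that the edge cone is the second-order approximation of $\mathcal F(G)$ at $W=0$. We will see that it also governs arbitrarily strong dependence.

## 3. Attainable Gains

### 3.1. Objective functions

We use four functions:

$$f_0(s)=s^2,\qquad f_1(s)=\frac{s}{1-s},\qquad f_2(s)=\frac{s^2}{1-s^2},\qquad f_3(s)=\sqrt{1+s^2}-1.$$

Their domains are $\mathbb R$, $(-\infty,1)$, $(-1,1)$, and $\mathbb R$. Put $\phi_\nu(s)=\int_0^s f_\nu(u)u^{-1}du$ and $\psi_\nu(W)=\operatorname{tr}\phi_\nu(W)$, with $\psi_\nu(W)=\infty$ if an eigenvalue of $W$ is outside the domain. Let $\mathcal M_\nu(G)$ be the set of profiles $g_i=\lambda\{f_\nu(W)_{ii}\}$ with $W\in\mathcal W(G)$ and $\psi_\nu(W)<\infty$. Then $\mathcal M_0(G)=\mathcal C(G)$ and $\mathcal M_1(G)=\mathcal F(G)$.

Let $\mathcal T$ be the group of block-diagonal, lower triangular matrices with positive diagonal. For $T\in\mathcal T$, the map $W\mapsto TWT^\top$ preserves $\mathcal W(G)$. To reach a target profile $g$, we minimize

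$$J_\nu(T)=\psi_\nu(TWT^\top)-\ell_g(T),\qquad \ell_g(T)=2\sum_{i,k}g_{ik}\log(T_{ii})_{kk},\tag{3.1}$$

over $\mathcal T$, starting from a suitable $W$.

**Proposition 3.** *For every graph and all group sizes, $\mathcal M_0(G)=\mathcal M_2(G)=\mathcal M_3(G)\subseteq\mathcal M_1(G)$.*

The proof also constructs the covariance matrix. Start from $W\in\mathcal W(G)$ with $(W^2)_{ii}=\operatorname{diag}(g_i)$, and take a minimizing sequence for $J_1$. If $V$ is a limit point of $TWT^\top$ along it, then $\Omega=I-V$ follows $G$ and has profile $g$.

### 3.2. Bipartite graphs

**Theorem 1.** *For every graph $G$ and all group sizes, $\mathcal C(G)\subseteq\mathcal F(G)$, and each $g\in\mathcal F(G)$ is within $\ell_1$ distance $K^{1/2}|g|^{3/2}$ of $\mathcal C(G)$. Moreover, the following are equivalent:*

1. *$G$ is bipartite.*
2. *$\mathcal F(G)=\mathcal C(G)$.*
3. *$\mathcal F(G)$ is convex.*

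Theorem 1 covers chains, trees, and rectangular lattices of groups. It applies in particular to the dynamic, ancillary, and static sets of Khare and Su, which form a path $\mathcal D-\mathcal A-\mathcal S$.

**Corollary 1.** *Three gains $g_{\mathcal D},g_{\mathcal A},g_{\mathcal S}$ are attainable with $\Omega_{\mathcal{DS}}=0$ if and only if $g_{\mathcal A}$ is the spectrum of a sum of two symmetric $r_{\mathcal A}\times r_{\mathcal A}$ matrices with spectra $g_{\mathcal D}$ and $g_{\mathcal S}$. In particular, $|g_{\mathcal A}|=|g_{\mathcal D}|+|g_{\mathcal S}|$.*

For single responses the inequalities are simple. Let $N(U)$ be the set of vertices with a neighbor in $U$.

**Corollary 2.** *If all $r_i=1$, then $\mathcal C(G)$ consists of the nonnegative vectors satisfying*

$$\sum_{i\in U}g_i\le\sum_{j\in N(U)}g_j\quad\text{for every set }U\text{ of pairwise nonadjacent vertices}.\tag{3.2}$$

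*For every graph, these are exactly the profiles attainable with nonnegative partial correlations.*

Hence a profile that violates (3.2) requires both an odd cycle and a negative partial correlation.

### 3.3. Parity graphs

Let $h(s)=\sqrt{1+s}-1$, applied entrywise. Whereas $g$ measures ratios of variances, $h(g)$ measures ratios of standard errors.

**Proposition 4.** *If $G$ is complete, then $g\in\mathcal F(G)$ if and only if $h(g)\in\mathcal C(G)$.*

For single responses this is Fiedler's theorem. So contributions add on the variance scale in bipartite graphs, and on the standard error scale in complete graphs. We now combine the two.

A *split* of $G$ (Cunningham (1982)) is a partition of the vertices into sets $U_1$ and $U_2$, each with at least two elements, such that the edges between them are exactly the pairs in $F_1\times F_2$ for some $F_t\subseteq U_t$. Its *pieces* are the graphs $G_t$, $t=1,2$, obtained by restricting $G$ to $U_t$ and adding a *marker* vertex adjacent to $F_t$. By Proposition 1, the size of a marker need not be specified.

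**Theorem 2.** *For any graph with a split and any group sizes, $g\in\mathcal F(G)$ if and only if there is a spectrum $z$ such that*

$$\big((g_i)_{i\in U_1},z\big)\in\mathcal F(G_1)\qquad\text{and}\qquad\big((g_i)_{i\in U_2},z\big)\in\mathcal F(G_2).$$

The two sides therefore interact only through the canonical correlations between them.

A *parity graph* is one in which any two induced paths with the same endpoints have lengths of the same parity. Examples are bipartite graphs, complete multipartite graphs, trees of cliques joined at single vertices, and all graphs with at most four vertices. Cicerone and Di Stefano (1999) prove that a connected graph is a parity graph if and only if repeated splitting reduces it to pieces that are bipartite or complete. Each split creates one pair of markers. Disconnected graphs can be treated one component at a time.

**Theorem 3.** *Let $G$ be a connected parity graph, split into bipartite and complete pieces, and let the group sizes be arbitrary.*

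1. *A profile $g$ is attainable if and only if each pair of markers can be given a common spectrum so that the following holds. The spectra on each bipartite piece $H$ form an element of $\mathcal C(H)$, and the images under $h$ of the spectra on each complete piece $H$ form an element of $\mathcal C(H)$.*
2. *A nonnegative vector is attainable as $(|g_1|,\dots,|g_K|)$ if and only if each pair of markers can be given a common nonnegative number so that the following holds. The numbers on each bipartite piece satisfy (3.2), and the images under $h$ of the numbers on each complete piece satisfy (3.2).*

For single responses, part 2 is a complete answer with no matrices in it. It also shows that, on a parity graph, larger groups do not enlarge the set of attainable total gains.

### 3.4. Computational complexity

**Theorem 4.** *Consider deciding whether $g\in\mathcal F(G)$, given $G$ and the $r$ rational entries of $g$.*

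1. *For bipartite graphs, the problem can be solved in polynomial time.*
2. *For parity graphs, it is strongly NP-hard. This holds even if $G$ consists of four-vertex cliques sharing one vertex, and every group except the shared one is a single response.*

Unless P = NP, the unknown marker spectra in part 1 of Theorem 3 cannot be replaced by a criterion that is checkable in polynomial time.

### 3.5. Single responses on an arbitrary graph

In this subsection, all $r_i=1$. With $\mathbf 1$ the vector of ones, define the convex cone

$$\mathcal L(G)=\{\operatorname{diag}L:\ L\succeq0,\ L\mathbf 1=0,\ L\text{ follows }G\}.$$

**Theorem 5.** *For single responses on a connected graph, $\mathcal C(G)\subseteq\mathcal F(G)\subseteq\mathcal L(G)$. If $g\notin\mathcal C(G)$, then $tg$ is unattainable for all sufficiently small $t>0$. If $g$ is an interior point of $\mathcal L(G)$ in $\mathbb R^K$, then $tg$ is attainable for all sufficiently large $t$.*

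Thus a pattern of relative gains in the interior of $\mathcal L(G)$, but outside $\mathcal C(G)$, is possible when the gains are large and impossible when they are small.

Finally, we bound the gain of a dynamic set by the individual gains of its possible ancillary responses. For a graph $H$, let $\theta(H)$ be the maximum of the largest eigenvalue over all correlation matrices that follow $H$. By Lovász (1979, Theorem 5), this is the Lovász number of the complement of $H$. It lies between the clique number and the chromatic number of $H$.

**Theorem 6.** *Let all $r_i=1$, and let $\Omega$ follow $G$. Let $\mathcal D$ be a set of responses, with gain $g_{\mathcal D}$ as a group. Suppose that $\mathcal A=N(\mathcal D)\setminus\mathcal D$ is nonempty, and let $H$ be the restriction of $G$ to $\mathcal A$. Then*

$$|g_{\mathcal D}|\le\theta(H)\sum_{j\in\mathcal A}g_j.$$

*For every $G$ and every such $\mathcal D$ with one element, the constant $\theta(H)$ is the best possible.*

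## 4. Examples

**Three categories.** Let $\mathcal D$, $\mathcal A$, and $\mathcal S$ have two responses each, with $g_{\mathcal D}=(8,3)$ and $g_{\mathcal S}=(3,0)$. By Corollary 1, the possible gains of the ancillary group are exactly $(s,14-s)$ with $8\le s\le11$.

**A chain.** Suppose that the errors of single responses form a Markov chain. By Theorem 1, $g$ is attainable if and only if the alternating sums $g_k-g_{k-1}+\dots\pm g_1$ are nonnegative for $k<K$ and zero for $k=K$. In particular, an odd number of such responses cannot all have the same positive gain.

**One static pair.** Take four responses, and require only $\Omega_{12}=0$. The split $\{1,2\},\{3,4\}$ gives a path and a triangle, and the path forces the marker value $g_1+g_2$. By Theorem 3, $g$ is attainable if and only if

$$|h(g_3)-h(g_4)|\le h(g_1+g_2)\le h(g_3)+h(g_4).$$

**Five ancillary responses.** Let a response have five neighbors. By Theorem 6, its gain is at most the sum of their gains if they are mutually static. The sharp factor rises from 1 to $\sqrt5$ if they form a cycle, and to 5 if they are unrestricted.

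## Supplementary Material

### S1. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* An invertible linear transformation within each group preserves the zero blocks of $\Omega$, and replaces $\Sigma_{ii}\Omega_{ii}$ by a similar matrix. We may therefore assume $\Omega_{ii}=I$ for all $i$. Then $\Omega=I-W$ with $W\in\mathcal W(G)$, and $\Sigma-I=W(I-W)^{-1}$. This proves the first statement.

Placing group $i$ last, write

$$\Omega=\begin{pmatrix}A&B\\B^\top&I\end{pmatrix},\qquad\Sigma_{ii}=(I-B^\top A^{-1}B)^{-1}.\tag{S1}$$

The number $q$ of positive entries of $g_i$ equals the rank of $B$. After a rotation within group $i$, only $q$ columns of $B$ are nonzero. Each remaining coordinate of the group is independent of all other coordinates. Deleting or adding such coordinates changes only the trailing zeros of $g_i$. ∎

*Proof of Proposition 2.* We have $(W^2)_{ii}=\sum_{j\sim i}W_{ij}W_{ij}^\top$, so $Q_{ij}=W_{ij}W_{ij}^\top$ satisfies (2.1). Conversely, given (2.1), write $Q_{ij}=O\Lambda O^\top$ and $Q_{ji}=\tilde O\Lambda\tilde O^\top$, where $\Lambda$ is diagonal and $O,\tilde O$ have orthonormal columns. Then take $W_{ij}=W_{ji}^\top=O\Lambda^{1/2}\tilde O^\top$.

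For the second statement, we use the solution of Horn's problem (Klyachko (1998); Knutson and Tao (1999); see Fulton (2000) for real matrices). It says that the set of triples $(\lambda(A),\lambda(B),\lambda(A+B))$, for real symmetric $d\times d$ matrices, is the projection of an explicit cone. This cone has $O(d^2)$ variables and $O(d^2)$ homogeneous linear constraints, with coefficients $0,\pm1$. Introduce one unknown spectrum for each edge and for each partial sum in (2.1), and impose these constraints on each addition. The resulting linear system has polynomial size and projects onto $\mathcal C(G)$. ∎

### S2. Proof of Proposition 3

All four sets contain $0$, so let $g\ne0$. Consider the condition that, for some nonzero $W\in\mathcal W(G)$ and some constant $C$,

$$\ell_g(T)\le C+|g|\log\|TWT^\top\|\qquad\text{for all }T\in\mathcal T.\tag{S2}$$

The following two steps prove the proposition.

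**Step 1: (S2) implies $g\in\mathcal M_\nu(G)$ for every $\nu$.** Each $\psi_\nu$ is nonnegative on $\mathcal W(G)$. For $\nu=1$, this follows from $\phi_1(s)=-\log(1-s)\ge s$ and the fact that matrices in $\mathcal W(G)$ have trace zero.

For $\nu=0,3$, we have $\psi_\nu(V)\ge\phi_\nu(\|V\|)$, which grows at least linearly. For $\nu=1,2$, the open set $\{V\in\mathcal W(G):\psi_\nu(V)<\infty\}$ is bounded, using the zero trace when $\nu=1$, and $\psi_\nu$ tends to infinity at its boundary. In all four cases, $\psi_\nu(V)-|g|\log\|V\|$ is therefore bounded below, and each of its sublevel sets lies in a compact subset of $\{\psi_\nu<\infty\}$.

The function $J_\nu$ is finite at small multiples of $I$, and by (S2) it is bounded below. Also by (S2), it has a minimizing sequence $T_n$ for which $V_n=T_nWT_n^\top$ converges to some $V\in\mathcal W(G)$ with $\psi_\nu(V)<\infty$. For $T\in\mathcal T$ near $I$,

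$$J_\nu(TT_n)-J_\nu(T_n)=\psi_\nu(TV_nT^\top)-\psi_\nu(V_n)-\ell_g(T).$$

The left side has nonnegative lower limit. Hence $T=I$ is a local minimizer of $\psi_\nu(TVT^\top)-\ell_g(T)$. Differentiate along $T=I+tE$, and use $s\phi_\nu'(s)=f_\nu(s)$. This gives

$$\sum_i\operatorname{tr}\big[E_{ii}\{f_\nu(V)_{ii}-\operatorname{diag}(g_i)\}\big]=0$$

for all lower triangular $E_{ii}$. The matrices in braces are symmetric, so they vanish.

**Step 2: if $\nu\in\{0,2,3\}$, then $g\in\mathcal M_\nu(G)$ implies (S2).** After rotations within groups, we have $W\in\mathcal W(G)$ with $f_\nu(W)_{ii}=\operatorname{diag}(g_i)$. We claim that $J_\nu(T)\ge J_\nu(I)$ for all $T\in\mathcal T$.

Assume $J_\nu(T)<\infty$. Write $T=Oe^H$, where $O$ is orthogonal and $H$ is symmetric and block diagonal, and put $W_t=e^{tH}We^{tH}$. Let $\Delta_k$ denote the leading principal minor of order $k$, set $g_{i,r_i+1}=0$, and define

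$$\Phi(t)=\psi_\nu(W_t)+\sum_{i,k}(g_{ik}-g_{i,k+1})\log\Delta_k(e^{-2tH_{ii}}).$$

Since $e^{-2H}=T^{-1}T^{-\top}$ and $T^{-1}$ is lower triangular, $\Delta_k(e^{-2H_{ii}})=\prod_{l\le k}(T_{ii})_{ll}^{-2}$. Thus $\Phi(1)=J_\nu(T)$ and $\Phi(0)=J_\nu(I)$. Moreover,

$$\Phi'(0)=2\operatorname{tr}\{Hf_\nu(W)\}-2\sum_{i,k}g_{ik}(H_{ii})_{kk}=0.$$

It suffices to show that $\Phi$ is convex on $[0,1]$.

By the Cauchy–Binet formula, each minor in $\Phi$ is a nonnegative combination of exponential functions of $t$. Its logarithm is therefore convex, and its coefficient is nonnegative.

For the first term, observe that $W_{t+s}W_{t-s}=e^{sH}W_t^2e^{-sH}$. The eigenvalues of this product are the squared singular values $\sigma_l(W_t)^2$. The product inequalities of Weyl and Horn (Horn and Johnson (1991, Section 3.3)) give, for every $k$,

$$\prod_{l\le k}\sigma_l(W_t)\le\prod_{l\le k}\{\sigma_l(W_{t+s})\sigma_l(W_{t-s})\}^{1/2}.$$

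The case $k=1$ shows that $\|W_t\|$ is log-convex, so $\psi_\nu(W_t)$ is finite and continuous on $[0,1]$. The function $\phi_\nu$ is even, and $u\mapsto\phi_\nu(e^u)$ is increasing and convex, because its derivative is $f_\nu(e^u)$. Weak majorization now yields

$$\psi_\nu(W_t)\le\sum_l\phi_\nu\big[\{\sigma_l(W_{t+s})\sigma_l(W_{t-s})\}^{1/2}\big]\le\tfrac12\{\psi_\nu(W_{t+s})+\psi_\nu(W_{t-s})\}.$$

This proves the claim.

Since $J_\nu(I)\ge0$, we obtain $\ell_g(T)\le\psi_\nu(TWT^\top)$ for all $T$. Apply this to $\tau T$, where $\tau^{-2}=2\|TWT^\top\|$. Because $\ell_g(\tau T)=\ell_g(T)+|g|\log\tau^2$, condition (S2) holds with $C=r\phi_\nu(1/2)+|g|\log2$. ∎

### S3. Proofs of Theorem 1 and its corollaries

*Proof of Theorem 1.* The inclusion is part of Proposition 3. For the distance bound, represent $g$ as in Proposition 1. A positive-definite matrix with $K$ identity diagonal blocks is at most $KI$. Since $\operatorname{tr}W=0$,

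$$|g|=\operatorname{tr}\{W^2(I-W)^{-1}\}\ge\|W\|^2/K.$$

In the expansion $f_1(W)=W+W^2+W^3(I-W)^{-1}$, the last term has trace norm at most $\|W\|\,|g|\le K^{1/2}|g|^{3/2}$. Passing to the diagonal blocks does not increase the trace norm. The $\ell_1$ distance between the ordered eigenvalues of two symmetric matrices is at most the trace norm of their difference. The bound now follows from Proposition 2.

(1 ⇒ 2). Let $S$ be block diagonal, equal to $I$ on one side of the bipartition and to $-I$ on the other. Then $SWS=-W$ for all $W\in\mathcal W(G)$. Hence $W\prec I$ is equivalent to $\|W\|<1$, and every odd function of $W$ has zero diagonal blocks. As $f_1-f_2$ is odd, $\mathcal M_1(G)=\mathcal M_2(G)$. Proposition 3 completes the argument.

(2 ⇔ 3). The cone $\mathcal C(G)$ is convex. Conversely, suppose that $\mathcal F(G)$ is convex and contains $g$. It then contains $tg$ for $0<t<1$. By the distance bound, $g$ is within $(Kt)^{1/2}|g|^{3/2}$ of the closed cone $\mathcal C(G)$. Let $t\to0$.

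(2 ⇒ 1). Suppose that $G$ is not bipartite. A shortest odd cycle, say $1,\dots,m$, has no chords. Choose one response from each of its groups, and make all other responses independent. On the chosen responses, put $\Omega_{ii}=1$, $\Omega_{i,i+1}=-1/3$ for $i<m$, and $\Omega_{1m}=\delta$. At $\delta=0$, the Neumann series gives $\Sigma_{1m}>0$. For small $\delta>0$, the weights $w_{ij}=-\Omega_{ij}\Sigma_{ij}$ therefore have $w_{1m}<0$.

The identity $\Omega\Sigma=I$ gives

$$|g_i|=w_{i-1,i}+w_{i,i+1}\qquad(i\bmod m).$$

This system determines the weights uniquely, because $m$ is odd. If (2.1) held, $Q_{ij}$ would vanish off the cycle, and the nonnegative numbers $\operatorname{tr}Q_{ij}$ would solve the same system. Hence $g\notin\mathcal C(G)$. ∎

*Proof of Corollary 1.* On the path, (2.1) forces the two edge spectra to be $g_{\mathcal D}$ and $g_{\mathcal S}$. Apply Theorem 1. ∎

*Proof of Corollary 2.* Here (2.1) says that $g_i=\sum_{j\sim i}Q_{ij}$ for symmetric nonnegative weights, which implies (3.2).

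Conversely, assume (3.2), and let $U$ be any set of vertices. The set $U\setminus N(U)$ has no internal edges, and its neighbors lie in $N(U)\setminus U$. Adding the gains in $U\cap N(U)$ to both sides of its inequality shows that the inequality in (3.2) holds for $U$ too. By the supply–demand theorem of Gale (1957), some nonnegative matrix supported on the edges has row sums and column sums $g$. Its symmetric part provides the weights.

If the partial correlations are nonnegative, then $W$ is entrywise nonnegative. By the Perron–Frobenius theorem, $\|W\|<1$, so $\Sigma=\sum_kW^k$ is entrywise nonnegative. The weights $W_{ij}\Sigma_{ij}$ then satisfy (2.1). In the other direction, apply Section S2 to $W_{ij}=Q_{ij}^{1/2}$. No rotation is needed, and positive diagonal scalings and limits preserve nonnegativity. ∎

### S4. Proofs of Proposition 4 and Theorems 2 and 3

*Proof of Proposition 4.* Normalize so that $\Omega_{ii}=I$, and then multiply the responses of group $i$ by $\Sigma_{ii}^{-1/4}$. In the new coordinates, $\Sigma_{ii}=\Omega_{ii}$. Hence $M=(\Sigma-\Omega)/2$ belongs to $\mathcal W(G)$, and $(I+M^2)^{1/2}=(\Sigma+\Omega)/2$. It follows that $f_3(M)_{ii}=\Sigma_{ii}-I$, which has spectrum $h(g_i)$.

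Conversely, for $M\in\mathcal W(G)$, the matrices $(I+M^2)^{1/2}\pm M$ are positive definite and mutually inverse, and both have diagonal blocks $I+f_3(M)_{ii}$. Thus $h\{\mathcal F(G)\}=\mathcal M_3(G)=\mathcal C(G)$. ∎

*Proof of Theorem 2.* Let $\Omega$ follow $G$. If we merge $U_2$ into one group, $\Omega$ follows $G_1$. If we merge $U_1$ instead, it follows $G_2$. The two merged groups have the same gain $z$, since both gains are determined by the canonical correlations between $U_1$ and $U_2$. This proves necessity.

For sufficiency, take precision matrices that attain the two profiles. If $z=0$, drop the markers and take the direct sum. Otherwise, by Proposition 1, we may assume that $z$ has no zero entries. Write the two matrices in the form (S1), with the marker last and with blocks $A_t$ and $B_t$. After rotating each marker,

$$B_t^\top A_t^{-1}B_t=P^2,\qquad P=\operatorname{diag}\big[\{z_k/(1+z_k)\}^{1/2}\big].$$

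Define

$$\Omega=\begin{pmatrix}A_1&B_1P^{-1}B_2^\top\\B_2P^{-1}B_1^\top&A_2\end{pmatrix}.$$

The rows of $B_t$ outside $F_t$ vanish, so $\Omega$ follows $G$. Its two Schur complements are $A_t-B_tB_t^\top$, $t=1,2$. These are positive definite, being the Schur complements of the markers in the given matrices. Hence $\Omega\succ0$. On $U_t$, both $\Omega$ and $\Omega^{-1}$ agree with their counterparts in the model on $G_t$. All the gains $g_i$ are therefore preserved. ∎

*Proof of Theorem 3.* For part 1, apply Theorem 2 at each split. Then apply Theorem 1 to the bipartite pieces and Proposition 4 to the complete pieces.

Sufficiency in part 2 follows from part 1 and Corollary 2, using spectra with one entry. For necessity, take the spectra in part 1 and replace each by its sum. On a bipartite piece, taking traces in (2.1) gives (3.2).

On a complete piece with spectra $z_1,\dots,z_m$, put $x_j=h(z_j)$ and $n_j=h(|z_j|)$. By symmetry, it is enough to show that $n_1\le\sum_{j>1}n_j$. We have

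$$n_j^2+2n_j=|z_j|=\|x_j\|_2^2+2|x_j|.$$

Since $|x_j|\ge\|x_j\|_2$, this implies $\|x_j\|_2\le n_j$. Represent $x$ as in (2.1), and let $Q=\sum_{j>1}Q_{1j}$. By the monotonicity of eigenvalues, $\lambda(Q_{1j})=\lambda(Q_{j1})\le x_j$ entrywise. Hence $\operatorname{tr}(Q_{1j}^2+2Q_{1j})\le n_j^2+2n_j$ and $\operatorname{tr}(Q_{1j}Q_{1l})\le n_jn_l$. Summing these bounds gives

$$n_1^2+2n_1=\operatorname{tr}(Q^2+2Q)\le\Big(\sum_{j>1}n_j\Big)^2+2\sum_{j>1}n_j,$$

as required. ∎

### S5. Proof of Theorem 4

Part 1 follows from Theorem 1, Proposition 2, and polynomial-time linear programming.

For part 2, we reduce from 3-Partition, which is strongly NP-complete (Garey and Johnson (1979)). Given positive integers $c_1\ge\dots\ge c_{3m}$ with sum $mb$, where $m\ge2$, it asks whether they can be divided into triples with sum $b$. After multiplying by three, we may assume that $b/3$ is an integer.

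Take a central group of size $3m$, with $h(g_0)=(c_1,\dots,c_{3m})$. Join it to every vertex of $m$ disjoint triangles of single responses, each response having $h(g_i)=b/3$. All these gains are integers, polynomially bounded in the input numbers. Splitting off the triangles leaves one star and $m$ complete pieces with four vertices. By Theorem 3, $g$ is attainable if and only if there are spectra $z_1,\dots,z_m$ such that:

(a) $g_0$ is the spectrum of a sum of symmetric $3m\times3m$ matrices with spectra $z_1,\dots,z_m$;

(b) each $(h(z_l),b/3,b/3,b/3)$ lies in the edge cone of the complete graph on four vertices.

Suppose that the triples exist, and let $h(z_l)$ be the $l$th triple. Diagonal matrices give (a). A positive-semidefinite $3\times3$ matrix with trace $b$ is orthogonally similar to one with constant diagonal. So $h(z_l)$ is the spectrum of the Gram matrix of three vectors $v_1,v_2,v_3$ with squared lengths $b/3$, and hence of $\sum_jv_jv_j^\top$. This gives (b), with weight zero on the edges of the triangle.

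Conversely, assume (a) and (b). By (b), $h(z_l)$ is the spectrum of a sum of three positive-semidefinite matrices, each of rank at most one and trace at most $b/3$. Thus $z_l$ has at most three positive entries, and $|h(z_l)|\le b$.

By (a), $g_0=\lambda(\sum_lZ_lZ_l^\top)$, where $Z_l$ is $3m\times3$ and $Z_l^\top Z_l=\operatorname{diag}(z_l)$. Put $Z=(Z_1,\dots,Z_m)$ and $M=Z^\top Z$. The matrix $M$ has spectrum $g_0$, and its diagonal lists the entries of the $z_l$. By Jensen's inequality,

$$mb=\operatorname{tr}h(M)\le\sum_kh(M_{kk})=\sum_l|h(z_l)|\le mb,$$

where $h(M)$ is the matrix function. Since $h$ is strictly concave, equality forces every coordinate vector to be an eigenvector of $M$. The triples $h(z_l)$ therefore partition $c_1,\dots,c_{3m}$, and each has sum $b$. ∎

### S6. Proofs of Theorems 5 and 6

*Proof of Theorem 5.* The first inclusion and the statement about small $t$ follow from Theorem 1.

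For the second inclusion, let $L=\Omega\circ\Sigma-I$, where $\circ$ is the entrywise product. This matrix follows $G$, has diagonal $g$, and satisfies $L\mathbf 1=0$. It is positive semidefinite by an inequality of Fiedler (1961). Indeed,

$$u^\top(\Omega\circ\Sigma)u=\|\Sigma^{-1/2}\operatorname{diag}(u)\Sigma^{1/2}\|_F^2\ge\sum_iu_i^2,$$

because the matrix inside the norm has eigenvalues $u_i$.

Now let $g$ be an interior point of $\mathcal L(G)$. Let $\mathcal E$ be the space of symmetric matrices that follow $G$ and annihilate $\mathbf 1$. The linear map $\operatorname{diag}:\mathcal E\to\mathbb R^K$ is onto, since its image has an interior point. Let $R$ be a linear right inverse.

If $L_G$ is the Laplacian of $G$, then $g-\delta\operatorname{diag}L_G\in\mathcal L(G)$ for small $\delta>0$. Adding $\delta L_G$ to a representing matrix gives $L_0\in\mathcal E$ with diagonal $g$. As $G$ is connected, $L_0$ is positive definite on $\mathbf 1^\perp$. The same holds for $L_u=L_0+Ru$ when $u$ lies in a small closed ball about $0$.

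With $e_1$ the first coordinate vector, put $\Omega=L_u+e_1e_1^\top/t$. This matrix is positive definite and follows $G$. Let $M_u$ be obtained by inverting $L_u$ with its first row and column deleted, and padding with zeros. Then $L_uM_u=I-e_1\mathbf 1^\top$, so $\Sigma=t\mathbf 1\mathbf 1^\top+M_u$. The resulting profile $g^{(t)}(u)$ is continuous in $u$ and satisfies

$$g^{(t)}(u)/t=g+u+O(1/t),$$

uniformly on the ball. For large $t$, the map $u\mapsto g+u-g^{(t)}(u)/t$ sends the ball into itself. By Brouwer's theorem it has a fixed point, at which $g^{(t)}(u)=tg$. ∎

*Proof of Theorem 6.* Scale $\Omega$ to have unit diagonal, and put $\Gamma=\Sigma_{\mathcal{AA}}-(\Omega_{\mathcal{AA}})^{-1}\succeq0$. By Corollary 1, applied to $\mathcal D$, $\mathcal A$, and the remaining responses, if any,

$$|g_{\mathcal D}|\le|g_{\mathcal A}|=\operatorname{tr}(\Omega_{\mathcal{AA}}\Gamma)\le\theta(H)\operatorname{tr}\Gamma.$$

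The diagonal entries of $(\Omega_{\mathcal{AA}})^{-1}$ are at least one, so $\operatorname{tr}\Gamma\le\sum_{j\in\mathcal A}g_j$.

For sharpness, let $\mathcal D$ have one element. Choose a positive-definite correlation matrix $A$ that follows $H$ and has largest eigenvalue $\kappa$ arbitrarily close to $\theta(H)$. Let $u$ be a corresponding unit eigenvector. On $\mathcal A\cup\mathcal D$, use (S1) with $B=\rho\kappa^{1/2}u$ and $0<\rho<1$. Make all other responses independent. Then $g_{\mathcal D}=\rho^2/(1-\rho^2)$ and $\Gamma=g_{\mathcal D}uu^\top/\kappa$, so

$$\sum_{j\in\mathcal A}g_j=g_{\mathcal D}/\kappa+\operatorname{tr}(A^{-1}-I).$$

As $\rho\to1$, the ratio of $g_{\mathcal D}$ to this sum tends to $\kappa$. ∎

## References

Baldoni, V., Vergne, M. and Walter, M. (2019). Horn conditions for Schubert positions of general quiver subrepresentations. *arXiv:1901.07194*.

Bürgisser, P., Franks, C., Garg, A., Oliveira, R., Walter, M. and Wigderson, A. (2018). Efficient algorithms for tensor scaling, quantum marginals, and moment polytopes. In *59th IEEE Symposium on Foundations of Computer Science*, 883–897.

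Carter, J. S. (2026). Parameterising Gaussian graphical models. *arXiv:2609.00288*.

Cicerone, S. and Di Stefano, G. (1999). On the extension of bipartite to parity graphs. *Discrete Applied Mathematics* **95**, 181–195.

Cunningham, W. H. (1982). Decomposition of directed graphs. *SIAM Journal on Algebraic and Discrete Methods* **3**, 214–228.

Eisert, J., Tyc, T., Rudolph, T. and Sanders, B. C. (2008). Gaussian quantum marginal problem. *Communications in Mathematical Physics* **280**, 263–280.

Fiedler, M. (1961). Über eine Ungleichung für positiv definite Matrizen. *Mathematische Nachrichten* **23**, 197–199.

Fiedler, M. (1962). Relations between the diagonal elements of an M-matrix and its inverse (in Russian). *Matematicko-fyzikálny časopis* **12**, 123–128.

Fiedler, M. (1964). Relations between the diagonal elements of two mutually inverse positive definite matrices. *Czechoslovak Mathematical Journal* **14**, 39–51.

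Fiedler, M. and Pták, V. (1997). Diagonal blocks of two mutually inverse positive definite block matrices. *Czechoslovak Mathematical Journal* **47**, 127–134.

Fox, J. and Monette, G. (1992). Generalized collinearity diagnostics. *Journal of the American Statistical Association* **87**, 178–183.

Franks, C. (2018). Operator scaling with specified marginals. In *50th ACM Symposium on Theory of Computing*, 190–203.

Fulton, W. (2000). Eigenvalues, invariant factors, highest weights, and Schubert calculus. *Bulletin of the American Mathematical Society* **37**, 209–249.

Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics* **7**, 1073–1082.

Gao, S., Orelowitz, G., Ressayre, N. and Yong, A. (2021). Newell–Littlewood numbers III: Eigencones and GIT-semigroups. *arXiv:2107.03152*.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman, San Francisco.

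Horn, R. A. and Johnson, C. R. (1991). *Topics in Matrix Analysis*. Cambridge University Press, Cambridge.

Kempf, G. and Ness, L. (1979). The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Mathematics **732**, 233–243. Springer, Berlin.

Khare, K. and Su, Z. (2024). Response variable selection in multivariate linear regression. *Statistica Sinica* **34**, 1325–1345.

Klyachko, A. A. (1998). Stable bundles, representation theory and Hermitian operators. *Selecta Mathematica* **4**, 419–445.

Knutson, A. and Tao, T. (1999). The honeycomb model of $GL_n(\mathbb C)$ tensor products I: Proof of the saturation conjecture. *Journal of the American Mathematical Society* **12**, 1055–1090.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory* **25**, 1–7.

Paradan, P.-E. (2020). Horn$(p,q)$. *arXiv:2006.08989*.
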